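\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\VLC}{\mathrm{VLC}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Het}{\mathrm{Het}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof and a Correction of the Curvature Lower Bound\\
for Multi-group Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner divides $T$ samples among $d$ groups in order to minimize
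$\max_k\sigma_k^2/n_k$. Aznag, Cummings, and Elmachtoub state a local minimax
lower bound of order $\sqrt{d/T}\,(\sum_k\Het_k/\VLC_k)^{1/2}$ for this problem,
where $\Het$ is a heteroscedasticity index and $\VLC$ is the Variance Local
Curvature. With the universal constant they claim, this statement is false, even
for Gaussian arms. We prove the corrected bound
$\frac1{182}\,T^{-1/2}\sum_k(\Het_k/\VLC_k)^{1/2}$ for finite-variance hypothesis
classes. It gives their inequality with a universal constant when the summands
are comparable, which covers their worst-case bounds. In general it gives their
inequality with a constant of order $d^{-1/2}$, and we show that this order is
the best possible. The proof of the lower bound takes a page. It uses $d+1$
instances and the inequalities of Markov and Pinsker, and it has no error term.
\end{abstract}

\noindent\textbf{Key words:} Active learning, multi-armed bandits, local minimax
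lower bounds, change of measure.

\section{Introduction}

To estimate several means equally well from a shared budget, one should sample
each group in proportion to its variance. When the variances are unknown, they
must be learned from the same samples. \citet{ace26} proposed a lower bound on
the cost of doing so in an arbitrary hypothesis class. This paper corrects that
bound and gives an elementary proof.

\paragraph{Model.}
Let $\cH$ be a class of distributions on $\mathbb R$ with finite variance, and let
$d\ge2$. An \emph{instance} $\bm D\in\cH^d$ assigns a distribution to each arm. Its
standard deviations, assumed positive, form the vector $\bm\sigma(\bm D)$. A
\emph{policy} $\pi$, possibly randomized, makes $T$ adaptive pulls, of which $n_k$
go to arm $k$. Write $\mathcal N(\bm\sigma):=(\sigma_k^2/\|\bm\sigma\|_2^2)_{k\in[d]}$
for the variance \emph{profile}. The best fractional allocation achieves
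$\max_k\sigma_k^2/n_k=\|\bm\sigma\|_2^2/T$. The relative excess over this value, and
its mean, are
\begin{equation}\label{eq:loss}
L:=\max_{k\in[d]}\frac{Tp_k}{n_k}-1,\qquad \Reg(\pi,\bm D):=\E[L],
\qquad\text{where }\bm p:=\mathcal N(\bm\sigma(\bm D)).
\end{equation}
Since $\bm p$ and $\bm n/T$ both sum to one, $L\ge0$.

\paragraph{Local neighborhood.}
Throughout, $\bm\sigma$ is the standard-deviation vector of some instance and
$\bm\lambda:=\mathcal N(\bm\sigma)$. For $\rho\in(0,1)$, put
\[
\cH_\rho(\bm\sigma):=\bigl\{\bm D\in\cH^d:\
\|\mathcal N(\bm\sigma(\bm D))/\bm\lambda-\bm1\|_2\le\rho\bigr\}.
\]

\paragraph{Local minimax lower bound.}
The value $\cV_{\rho,\tau}(\bm\sigma)$ is the infimum of
$\sup_{\bm D\in\cH_\rho(\bm\sigma)}\Reg(\pi,\bm D)$ over the permutation-invariant
policies for which this supremum is at most $\tau$. It is $+\infty$ if there are
none. Let
\[
\Het_k(\bm\sigma):=\lambda_k\bigl(1-\lambda_k^2/\|\bm\lambda\|_2^2\bigr),
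\]
and let $\VLC_\rho$ be the curvature recalled in Definition~\ref{def:vlc}.
Theorem~2.1 of \citet{ace26} asserts that
\begin{equation}\label{eq:claim}
\cV_{\rho,\tau}(\bm\sigma)\ \ge\ C\bigl(1-\epsilon(\rho,\tau)\bigr)
\sqrt{\frac{\|\bm\sigma\|_0}{T}}\,
\sqrt{\sum_{k=1}^d\frac{\Het_k(\bm\sigma)}{\VLC_\rho(\sigma_k\mid\cH)}}
\end{equation}
for all $\tau>0$ and all $\rho$ above a threshold proportional to $\sqrt{d/T}$, which
is chosen after $\bm\sigma$. There $C>0$ is universal, and $\epsilon(\rho,\tau)\to0$ as
$(\rho,\tau)\to(0,0)$.

\subsection{Our Contributions}

We do not prove \eqref{eq:claim} with a universal constant for all $\bm\sigma$,
because that statement is false. We prove the following instead.

\begin{enumerate}[leftmargin=*]
\item \textit{A corrected bound.}
Inequality \eqref{eq:claim} holds with $C=1/182$ and $\epsilon=0$ once
$\sqrt{\|\bm\sigma\|_0}$ times the root of the sum is replaced by the sum of the
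roots. Hence \eqref{eq:claim} itself holds with $C=1/(182\sqrt d)$, and with a
dimension-free constant when its summands are comparable (see
Section~\ref{sec:main}).

\item \textit{A counterexample showing that the correction is needed.}
For centered Gaussian arms, \eqref{eq:claim} forces $C\le19/\sqrt d$, even if the
threshold and the function $\epsilon$ may depend on $\bm\sigma$. So the previous item
gives \eqref{eq:claim} with its best constant, up to a numerical factor (see
Section~\ref{sec:gauss}).

\item \textit{An elementary proof.}
We raise the variance of one arm at a time and add up the extra samples that
these alternatives demand. This replaces the code, the decoder, Fano's inequality
and the random rotation of the original argument. Neither symmetry of the policy
nor the tolerance $\tau$ is used (see Section~\ref{sec:outline}).
\end{enumerate}

\subsection{Related Work}

Algorithms for this allocation problem go back to \citet{antos} and
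\citet{carpentier}, and exploration-free ones are studied by \citet{wei}.
\citet{shekhar} bound from below the deviation from the oracle allocation for two
Bernoulli arms, and \citet{ace23} give a worst-case lower bound for Gaussian arms.
The closest work is \citet{ace26}. The local formulation, the quantities $\Het$ and
$\VLC$, and the idea of drawing hard instances from nearly optimal selectors are
theirs. We use none of their lemmas.

For Gaussian arms, \citet{ace25} obtain regret of order
$(\|\bm\sigma\|_1/\|\bm\sigma\|_2)\sqrt{\log T/T}$, which is already a sum of roots.
Because of the factor $\sqrt{\log T}$, it does not contradict \eqref{eq:claim} as
$T\to\infty$, so we prove an upper bound without that factor. Our policy samples in
three stages, in the manner of \citet{hall}. As in the MOSS index of
\citet{moss}, its confidence terms use the logarithm of an inverse budget share
in place of $\log T$.

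The tools in our lower bound are classical. Altering one arm and paying for only
a bounded number of its samples goes back to \citet{lai}. Comparing one base
instance with $d$ single-arm alternatives is the scheme of \citet{auer}. Drawing
all samples in advance is the reward-stack model of \citet[Section~4.6]{ls}. What
we add is the budget count that adapts these tools to the loss \eqref{eq:loss}.

\subsection{Paper Structure and Notation}

\paragraph{Paper structure.}
Section~\ref{sec:main} states the lower bound and compares it with
\eqref{eq:claim}. Section~\ref{sec:gauss} gives the counterexample.
Section~\ref{sec:outline} explains the proof of the lower bound, which appears in
full in Appendix~\ref{app:main}. Appendix~\ref{app:upper} serves only
Section~\ref{sec:gauss}.

\paragraph{Notation.}
We let $[d]:=\{1,\dots,d\}$ and $x_+:=\max\{x,0\}$, with $1/0=\infty$ and
$1/\infty=0$. Vectors are divided coordinatewise. The number of nonzero entries of
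$\bm\sigma$ is $\|\bm\sigma\|_0$, which equals $d$ in this model. We use Pinsker's
inequality in the form $|P(E)-Q(E)|\le\sqrt{\KL(P\|Q)/2}$ for every event $E$.

\section{Variance Local Curvature and the Corrected Theorem}\label{sec:main}

\begin{definition}[Variance Local Curvature; \citealp{ace26}]\label{def:vlc}
Let $\sigma>0$ and $\rho\in(0,1)$. A \emph{selector} is a measurable map
$D:[\sigma\sqrt{1-\rho},\,\sigma\sqrt{1+\rho}\,]\to\cH$ such that $D(v)$ has variance
$v^2$. Set
\[
\VLC_\rho(\sigma\mid\cH):=\inf_{D}\ \sup_{v\ne w}\
\frac{\KL(D(v)\,\|\,D(w))}{\bigl((v^2-w^2)/\sigma^2\bigr)^2}\in[0,\infty],
\]
where the infimum is over selectors and $\inf\emptyset=\infty$. Selectors restrict
to smaller intervals, so $\VLC_\rho$ is nondecreasing in $\rho$. Its limit as
$\rho\downarrow0$ is denoted $\VLC(\sigma\mid\cH)$.
\end{definition}

\subsection{Main Result}

Abbreviate $V_k:=\VLC_\rho(\sigma_k\mid\cH)$, and define
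\[
\delta_k:=\min\Biggl\{\frac1{4\sqrt{T\lambda_kV_k}},\
\frac{\rho}{\sqrt{1+d\lambda_k^2}}\Biggr\},
\qquad
\rho^\star:=\sqrt{\frac dT}\ \max_{k\in[d]}
\sqrt{\frac{\lambda_k+1/(d\lambda_k)}{16\,\VLC(\sigma_k\mid\cH)}}.
\]

\begin{theorem}[Local minimax lower bound]\label{thm:main}
For every $T\ge1$, every $\rho\in(0,1)$ and every policy $\pi$,
\begin{equation}\label{eq:all}
\sup_{\bm D\in\cH_\rho(\bm\sigma)}\Reg(\pi,\bm D)\ \ge\
\frac1{32}\sum_{k=1}^d\lambda_k(1-\lambda_k)\,\delta_k.
\end{equation}
In particular, for every $\rho\ge\rho^\star$ and every $\tau>0$,
\begin{equation}\label{eq:main}
\cV_{\rho,\tau}(\bm\sigma)\ \ge\
\frac1{128}\sum_{k=1}^d(1-\lambda_k)\sqrt{\frac{\lambda_k}{TV_k}}\ \ge\
\frac1{182\sqrt T}\sum_{k=1}^d
\sqrt{\frac{\Het_k(\bm\sigma)}{\VLC_\rho(\sigma_k\mid\cH)}}.
\end{equation}
\end{theorem}

\subsection{Discussions}

\paragraph{Comparison with the original statement.}
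Put $a_k:=\sqrt{\Het_k(\bm\sigma)/V_k}$. Then \eqref{eq:main} involves $\|\bm a\|_1$,
whereas \eqref{eq:claim} involves its Cauchy--Schwarz upper bound
$\sqrt d\,\|\bm a\|_2$. We always have $\|\bm a\|_1\ge\|\bm a\|_2$. If
$\max_ka_k\le M\min_ka_k$, we also have $\|\bm a\|_1\ge\sqrt d\,\|\bm a\|_2/M$. This
proves the following.

\begin{corollary}[Original form]\label{cor:orig}
For $\rho\ge\rho^\star$ and $\tau>0$, inequality \eqref{eq:claim} holds with
$\epsilon=0$ and $C=1/(182\sqrt d)$. If $\max_ka_k\le M\min_ka_k$, it holds with
$\epsilon=0$ and $C=1/(182M)$.
\end{corollary}

\paragraph{Worst-case bounds.}
\citet[Section~2.2]{ace26} derive their worst-case bounds over subclasses by
applying \eqref{eq:claim} to arms of equal variance. That is the case $M=1$, so
the constant there remains universal.

\begin{corollary}[Equal variances]
Let $\bm\sigma=\sigma\bm1$. For $\tau>0$ and
$\rho\ge\frac14\sqrt{(d+1)/(T\,\VLC(\sigma\mid\cH))}$,
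\[
\cV_{\rho,\tau}(\bm\sigma)\ \ge\
\frac1{182}\sqrt{\frac{d-1}{T\,\VLC_\rho(\sigma\mid\cH)}}.
\]
\end{corollary}

\paragraph{Resolution limit.}
The threshold $\rho^\star$ is a finite multiple of $\sqrt{d/T}$ whenever the limiting
curvatures are positive. Its dependence on curvature cannot be avoided. If the
variances are equal and $d$ divides $T$, pulling each arm $T/d$ times shows that
$\cV_{\rho,\rho}(\bm\sigma)\le\rho$. So a bound of the form \eqref{eq:claim} can hold
only when $\rho$ is at least that bound. For smaller radii, and for zero curvature,
\eqref{eq:all} still applies.

\section{The Gaussian Class}\label{sec:gauss}

In this section $\cH=\{\mathrm{Normal}(0,u):u>0\}$, so there is only one selector.
The divergence
\[
\KL\bigl(\mathrm{Normal}(0,u)\,\|\,\mathrm{Normal}(0,w)\bigr)
=\frac12\int_1^{u/w}\frac{s-1}{s}\,ds
\]
lies between $(u-w)^2/(4\max\{u,w\}^2)$ and $(u-w)^2/(4\min\{u,w\}^2)$. Therefore
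\begin{equation}\label{eq:gvlc}
\frac1{4(1+\rho)^2}\ \le\ \VLC_\rho(\sigma\mid\cH)\ \le\ \frac1{4(1-\rho)^2}.
\end{equation}
The next lemma is proved in Appendix~\ref{app:upper}.

\begin{lemma}[Upper bound without $\log T$]\label{lem:upper}
There are permutation-invariant policies $\pi_T$ such that, for every $\bm\sigma$,
\[
\limsup_{T\to\infty}\ \sqrt T\sup_{\bm D\in\cH_{1/4}(\bm\sigma)}\Reg(\pi_T,\bm D)
\ \le\ 6\sum_{k=1}^d\sqrt{\lambda_k\log(e/\lambda_k)}.
\]
\end{lemma}

For $x\in(0,1]$ we have $x\log(e/x)\le\min\{1,2\sqrt x\}$. So each term of this sum
is at most $1$, and the terms with $\lambda_k\le d^{-4}$ add up to at most $\sqrt2$.

\subsection{A Counterexample to the Universal Constant}

\begin{theorem}[Two noisy arms]\label{thm:counter}
Let $\bm\sigma=(1,1,d^{-2},\dots,d^{-2})$. Suppose that $C>0$, $K<\infty$ and a
function $\epsilon$ tending to $0$ at $(0,0)$, all independent of $T$, are such that
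\eqref{eq:claim} holds for all large $T$, all $\tau>0$ and all
$\rho\in[K\sqrt{d/T},1)$. Then $C\le19/\sqrt d$. In particular, no constant $C>0$
works for all $d$.
\end{theorem}

\begin{proof}
Fix $\rho\le1/4$ and $\tau>0$ with $\epsilon(\rho,\tau)<1$. For $k\ge3$ we have
$\lambda_k\le d^{-4}$, so the bound in Lemma~\ref{lem:upper} is at most
$6(2+\sqrt2)<21$. For large $T$ the policy $\pi_T$ thus meets the tolerance $\tau$, and
$\sqrt T\,\cV_{\rho,\tau}(\bm\sigma)\le21$.

On the other hand, $\lambda_1=\lambda_2\ge1/3$ and
$\lambda_1^2/\|\bm\lambda\|_2^2\le1/2$, so $\Het_1+\Het_2\ge1/3$. For large $T$ we have
$\rho\ge K\sqrt{d/T}$, and \eqref{eq:claim} and \eqref{eq:gvlc} give
\[
C\bigl(1-\epsilon(\rho,\tau)\bigr)\cdot2(1-\rho)\sqrt{d/3}\ \le\ 21.
\]
Letting $(\rho,\tau)\to(0,0)$ yields $C\sqrt d\le21\sqrt3/2<19$.
\end{proof}

Along $\rho_T=\tau_T=T^{-1/4}$, the same two estimates rule out a universal constant
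in the fixed-instance Corollary~2.1 of \citet{ace26}, where $\epsilon$ does not
appear.

\begin{remark}[The gap in the original proof]
The Representation Design lemma of \citet{ace26} averages a weighted $\ell_1$ norm
of $\bm Ov$ over a random rotation $\bm O$, with $v$ fixed. The result is then applied
to $v=(x-\bar x)/2$, the error of the decoder. But the instance is built from
$\bm O$, so the law of this $v$ depends on $\bm O$. A policy may err mostly in
directions that $\bm O$ sends to arms of small weight.
\end{remark}

\subsection{Distance to Optimality}

Suppose that $\max_k\lambda_k\le1/2$, and fix $\rho\le1/4$ and $\tau>0$. Note that
$\sum_k\sqrt{\lambda_k}=\|\bm\sigma\|_1/\|\bm\sigma\|_2\ge1$, and that
$\log(e/\lambda_k)\le1+4\log d$ whenever $\lambda_k>d^{-4}$. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:upper}, there are universal $c_1,c_2>0$
such that, for all large $T$,
\[
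c_1\,\frac{\|\bm\sigma\|_1}{\|\bm\sigma\|_2}\ \le\ \sqrt T\,\cV_{\rho,\tau}(\bm\sigma)
\ \le\ c_2\sqrt{\log d}\ \frac{\|\bm\sigma\|_1}{\|\bm\sigma\|_2}.
\]
The corrected bound is thus sharp up to $O(\sqrt{\log d})$ at every such profile.

\section{Proof Outline}\label{sec:outline}

\paragraph{Overview.}
The loss is a maximum over arms, yet the lower bound is a sum over arms. The sum
comes from the budget constraint, through two observations.

\medskip\noindent\textbf{(i) Low regret leaves little slack.}
Suppose that the regret is at most $r$, and multiply the shares $n_k/T$ by $1+4r$.
With probability at least $3/4$, every inflated share is at least the optimal
share. The surpluses always add up to exactly $4r$.

\medskip\noindent\textbf{(ii) Every arm claims part of the slack.}
Multiplying the variance of arm $k$ by $1+\delta_k$ raises its optimal share by some
$g_k$ of order $\lambda_k(1-\lambda_k)\delta_k$. The policy must decide whether to
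grant this larger share after seeing only about $T\lambda_k$ samples of the arm,
which are too few to detect the change reliably. So it often grants the share on
the unchanged instance too.

\medskip\noindent\textbf{Combining the observations.}
On the unchanged instance, all $d$ claims are paid from the same total $4r$.
Hence $r$ is at least a constant times $\sum_kg_k$.

\section{Conclusions}

The Variance Local Curvature does bound the cost of adaptive allocation from
below, and single-arm perturbations suffice to show it. The contributions of the
arms combine by addition, so arms of negligible variance do not produce a factor
$\sqrt d$. For Gaussian arms without a dominant variance, our upper and lower
bounds still differ by a factor of order at most $\sqrt{\log d}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a policy $\pi$. We may assume that its worst-case regret on $\cH_\rho(\bm\sigma)$
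is finite. Let $r$ be any larger number.

\paragraph{Step 1: one alternative per arm.}
For each $k$, choose $Q_k,Q_k'\in\cH$ with variances $\sigma_k^2$ and
$(1+\delta_k)\sigma_k^2$ such that
\begin{equation}\label{eq:kl}
T\lambda_k(1+\delta_k)\,\KL(Q_k\|Q_k')\le\tfrac18.
\end{equation}
If $V_k=\infty$, then $\delta_k=0$ and we take $Q_k'=Q_k$. Otherwise
$\delta_k\le\rho<1$ and $T\lambda_k(1+\delta_k)V_k\delta_k^2\le(1+\delta_k)/16<1/8$, so
a nearly optimal selector provides the pair.

Let $\bm D^0:=(Q_1,\dots,Q_d)$, which has profile $\bm\lambda$. Let $\bm D^k$ be
$\bm D^0$ with $Q_k$ replaced by $Q_k'$. The profile of $\bm D^k$ has entries
$\lambda_j/(1+\lambda_k\delta_k)$ for $j\ne k$, and its $k$th entry is $\lambda_k+g_k$,
where
\[
g_k:=\frac{\lambda_k(1-\lambda_k)\delta_k}{1+\lambda_k\delta_k},
\qquad
\tfrac12\lambda_k(1-\lambda_k)\delta_k\le g_k\le\lambda_k\delta_k.
\]
The relative change from $\bm\lambda$ is at most $\delta_k$ in entry $k$ and at most
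$\lambda_k\delta_k$ in every other entry. Since $\delta_k^2(1+d\lambda_k^2)\le\rho^2$,
all of $\bm D^0,\dots,\bm D^d$ lie in $\cH_\rho(\bm\sigma)$. Write $\PP_k$ for
probability when $\pi$ runs on $\bm D^k$.

\paragraph{Step 2: Markov's inequality.}
Define
\[
Y_k:=(1+4r)\frac{n_k}{T}-\lambda_k,\qquad
G:=\{Y_j\ge0\text{ for all }j\},\qquad E_k:=\{Y_k\ge g_k\}.
\]
On each of our instances, $L\ge0$ and $\E[L]\le r$, so $L\le4r$ with probability at
least $3/4$. By \eqref{eq:loss}, $L\le4r$ means that $(1+4r)n_j/T\ge p_j$ for all $j$,
where $\bm p$ is the profile of that instance. Hence $\PP_0(G)\ge3/4$ and
$\PP_k(E_k)\ge3/4$.

\paragraph{Step 3: Pinsker's inequality.}
Fix $k$. We have $E_k=\{n_k\ge m\}$ for $m:=\lceil T(\lambda_k+g_k)/(1+4r)\rceil$, and
$0\le m-1\le T\lambda_k(1+\delta_k)$. Draw in advance the random seed of the policy
and an i.i.d.\ sequence for each arm, so that each pull reveals the next entry of
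that arm's sequence. Whether arm $k$ is pulled an $m$th time is determined by the
seed, the sequences of the other arms, and the first $m-1$ entries of arm $k$. The
laws of these data under $\PP_0$ and $\PP_k$ have divergence
$(m-1)\KL(Q_k\|Q_k')$, which is at most $1/8$ by \eqref{eq:kl}. Pinsker's inequality
gives $\PP_0(E_k)\ge\PP_k(E_k)-1/4\ge1/2$. Therefore $\PP_0(G\cap E_k)\ge1/4$.

\paragraph{Step 4: counting the budget.}
The $Y_k$ sum to $4r$, and on $G$ they are all nonnegative. Thus
$4r\ge\sum_kg_k\mathbf 1_{G\cap E_k}$ for every outcome. Taking expectations under
$\PP_0$,
\[
4r\ \ge\ \frac14\sum_{k=1}^dg_k\ \ge\
\frac18\sum_{k=1}^d\lambda_k(1-\lambda_k)\delta_k.
\]
Letting $r$ decrease to the worst-case regret proves \eqref{eq:all}.

If $\rho\ge\rho^\star$, then $\delta_k=1/(4\sqrt{T\lambda_kV_k})$ for all $k$, because
$V_k\ge\VLC(\sigma_k\mid\cH)$. This gives the first inequality in \eqref{eq:main}. For
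the second, put $s:=\sum_{j\ne k}\lambda_j^2\le(1-\lambda_k)^2$. Then
\[
\Het_k(\bm\sigma)=\frac{\lambda_k\,s}{\lambda_k^2+s}
\le\frac{\lambda_k(1-\lambda_k)^2}{\lambda_k^2+(1-\lambda_k)^2}
\le2\lambda_k(1-\lambda_k)^2,
\]
and $128\sqrt2<182$. \qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

By \citet[Lemma~1]{lm}, a $\chi^2_m$ variable is at most $m-2\sqrt{mx}$ with
probability at most $e^{-x}$, and at least $m+2\sqrt{mx}+2x$ with probability at most
$e^{-x}$. So $\xi:=\chi^2_m/m-1$, which has $\E[\xi^2]=2/m$, satisfies
\begin{equation}\label{eq:chi}
\PP(\xi\le-t)\le e^{-mt^2/4}\quad(t\ge0),\qquad
\PP(|\xi|\ge t)\le2e^{-mt^2/8}\quad(0\le t\le1).
\end{equation}

\paragraph{Step 1: the policy.}
Let $T$ be so large that $d\lceil\sqrt T\rceil+d\le T/2$. Then the following three
stages fit in the budget.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Pull each arm $\lceil\sqrt T\rceil$ times. Let $\bm q$ be the vector of
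empirical mean squares, normalized to sum to one.
\item Pull arm $k$ another $m_k:=\lceil q_kT/2\rceil$ times, and let $s_k$ be the mean
square of these new samples. Set
\[
b_k:=2\sqrt{\frac{\log(1/q_k)}{m_k}},\qquad
\hat p_k:=\frac{(1+b_k)s_k}{\sum_j(1+b_j)s_j}.
\]
\item If no arm $k$ has been pulled more than $\lfloor T\hat p_k\rfloor$ times, bring
every arm up to that count. In either case, give all remaining pulls to uniformly
random arms.
\end{enumerate}
Within each stage the pulls are made in uniformly random order, so the policy is
permutation-invariant. Every arm is pulled, so $L\le T$ always.

\paragraph{Step 2: linearizing the loss.}
Let $\bm D\in\cH_{1/4}(\bm\sigma)$ have profile $\bm p$, so that
$\frac34\lambda_k\le p_k\le\frac54\lambda_k$. All asymptotic estimates below are for
fixed $\bm\sigma$ and are uniform in $\bm D$.

By \eqref{eq:chi}, except with probability $2d\exp(-T^{1/4}/8)$, every mean square
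in stage (i) is within a factor $1\pm T^{-1/8}$ of its variance. The exceptional
event contributes $o(T^{-1/2})$ to $\E[L]$. From now on, condition on an outcome of
stage (i) outside it. Uniformly over such outcomes,
\[
q_k=(1+o(1))\,p_k,\qquad m_k=(1+o(1))\,p_kT/2,\qquad b_k=O(T^{-1/2}).
\]
The variable $\xi_k:=s_k/\sigma_k(\bm D)^2-1$ has the law of $\chi^2_{m_k}/m_k-1$. By
\eqref{eq:chi}, the event $B:=\{\max_k|\xi_k|\le T^{-1/3}\}$ fails with probability
$\exp(-\Omega(T^{1/3}))$, so its complement also contributes $o(T^{-1/2})$. On $B$,
\[
\frac{p_k}{\hat p_k}
=\frac{\sum_jp_j(1+b_j)(1+\xi_j)}{(1+b_k)(1+\xi_k)}
=1+\sum_jp_j(b_j+\xi_j)-(b_k+\xi_k)+O(T^{-2/3}).
\]
In particular $T\hat p_k=(1+o(1))p_kT$, while the first two stages pull arm $k$ only
$(\frac12+o(1))p_kT$ times. For large $T$, stage (iii) therefore ensures
$n_k\ge T\hat p_k-1$ for all $k$. Hence, on $B$,
\begin{equation}\label{eq:lin}
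L\ \le\ \sum_{j=1}^d\Bigl[p_jb_j+p_j|\xi_j|+(-\xi_j-b_j)_+\Bigr]+O(T^{-2/3}).
\end{equation}

\paragraph{Step 3: taking expectations.}
The summands in \eqref{eq:lin} are nonnegative, so we may drop the restriction to
$B$ when bounding their means. We have $\E|\xi_j|\le\sqrt{2/m_j}$. By \eqref{eq:chi}
and the choice of $b_j$,
\[
\E(-\xi_j-b_j)_+\le\int_0^\infty e^{-m_j(b_j+t)^2/4}\,dt
\le e^{-m_jb_j^2/4}\sqrt{\pi/m_j}=q_j\sqrt{\pi/m_j}.
\]
Substituting the estimates for $q_j$ and $m_j$, and removing the conditioning,
\[
\sqrt T\,\Reg(\pi_T,\bm D)\ \le\ \sum_{j=1}^d\sqrt{2p_j}\,
\Bigl(2\sqrt{\log(1/p_j)}+\sqrt2+\sqrt\pi\Bigr)+o(1).
\]
Since $2\bigl(4+(\sqrt2+\sqrt\pi)^2\bigr)<28.4$, the Cauchy--Schwarz inequality bounds
the $j$th term by $\sqrt{28.4\,p_j\log(e/p_j)}$. Finally,
$p_j\log(e/p_j)\le\frac54\lambda_j\log(e/\lambda_j)$. For $p_j\le\lambda_j$ this holds
because $x\log(e/x)$ increases on $(0,1]$, and for $p_j>\lambda_j$ because
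$p_j\le\frac54\lambda_j$. As $28.4\cdot\frac54<36$, the lemma follows. \qed

\end{document}
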